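# Correlated Perfection under Exogenous Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated perfect equilibrium (Kline, Huang and Man, 2025) is supported by errors in the mediator's recommendations, and these errors may be chosen after the payoffs. We ask whether they can be fixed first, as in Selten's perturbed games. Take a finite strategy space other than $2\times2$, with at least two players and at least two strategies each, and an error process that delivers every profile intact with probability at least $3/4$. We show that the mediator can have all intended recommendations obeyed in every game if and only if the errors are independent across players. At distance $\delta$ from independence, the worst-case incentive to disobey lies between $c\delta$ and $C\sqrt\delta$, with constants that depend on the strategy space. Both exponents are sharp, and the $2\times2$ case is a true exception. We also show that, contrary to a claim in the original paper, correlated perfection is not invariant to duplicating strategies.

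**Keywords:** Correlated Equilibrium, Perfection, Perturbed Games, Noisy Mediation

**JEL classification codes:** C72

## 1. Introduction

Selten (1975) builds perfect equilibrium on perturbed games. One first fixes the probabilities of mistakes and then looks for an equilibrium given those mistakes. Such an equilibrium exists whatever the payoffs are, so mistakes can be treated as a primitive of the environment.

Kline, Huang and Man (2025), henceforth KHM, extend perfection to correlated equilibrium by placing the mistakes in the mediator's recommendations. Their *correlated perfect equilibrium* (CPE) allows a single error to affect several players at once, and every finite game has one. The perturbation that supports a CPE, however, is chosen after the payoffs, and KHM leave its origin for future work. Can it be fixed in advance, as Selten's can?

We describe the mediator's errors by a *channel*, which turns the intended profile of recommendations into a random received profile. As in KHM, messages are recommendations of pure strategies. A plan of the mediator is *obedient* if every recommendation that it sends on purpose is a best response when received. The CPEs are exactly the limits of obedient plans as completely mixed errors vanish (Lemma 1). Thus KHM's existence result lets the channel depend on the game, and we ask which channels work for all games.

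Our results concern finite strategy spaces with at least two players, each with at least two strategies. The first two also exclude $2\times2$ spaces and assume that the channel errs with probability at most $1/4$.

First, every game has an obedient plan if and only if the channel garbles the players' recommendations independently (Theorem 1). KHM obtain existence from Selten's independent trembles, and no other fixed error process in this class could take their place. The common-source errors that motivate CPE must therefore be fitted to the payoffs. The exclusion of $2\times2$ spaces is necessary (Example 1).

Second, we measure the failure (Theorem 2). For payoffs in $[0,1]$, a channel at distance $\delta$ from independence leaves a worst-case gain from disobedience of order at least $\delta$ and at most $\sqrt\delta$. Neither exponent can be improved. In particular, a completely mixed common shock of small probability $\varepsilon$ can leave a gain of order $\sqrt\varepsilon$.

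Third, errors that are fitted to the payoffs can do more than KHM suggest. Once every strategy has an unused duplicate, every correlated equilibrium in undominated strategies is correlated perfect (Proposition 1). This corrects their statement that CPE is invariant to duplication.

Section 2 introduces channels. Section 3 states the main results and illustrates them. Section 4 treats the $2\times2$ exception and duplication, and Section 5 concludes. Proofs not given in the text are in the Appendix.

### Related Literature

The closest work is KHM. Earlier refinements of correlated equilibrium perturb the players' actions (Myerson, 1986; Dhillon and Mertens, 1996; Luo, Qiao and Sun, 2022), and Fudenberg, Kreps and Levine (1988) allow correlated trembles in Nash equilibrium. These concepts, like CPE, ask for robustness to some perturbation. Kohlberg and Mertens (1986) ask for robustness to all small perturbations, and Marchesi and Gatti (2021) study correlation devices under given trembles, but in both cases the trembles are independent. Our common shock is a multi-receiver form of the noise in Blume, Board and Kawamura (2007). We know of no earlier characterization of the error processes that guarantee existence.

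Our proof adds up incentive constraints in the manner of the dual vectors of Nau and McCardle (1990) and Myerson (1997), which KHM also use. Its algebraic part is reminiscent of the classification of linear maps that preserve rank-one tensors (Marcus and Moyls, 1959), although we do not use that result. Duplicated strategies serve as additional messages in Chatterji and Govindan (2006), and they play the same role in Proposition 1.

## 2. Preliminaries

There are $n\ge2$ players. Player $i$ has a finite strategy set $S_i$ with $|S_i|\ge2$, and $S=\prod_iS_i$. A *game on $S$* is a profile of payoff functions $u_i:S\to\mathbb R$. For $\mu\in\Delta S$, let $\mu_i$ denote the marginal on $S_i$. All norms are $\ell_1$ norms.

A recommendation $s_i$ is *obeyed under* $\mu$ if

$$\sum_{s_{-i}}\mu(s_i,s_{-i})\,[u_i(t_i,s_{-i})-u_i(s_i,s_{-i})]\le0\qquad\text{for all }t_i\in S_i. \tag{1}$$

A distribution $\rho$ is a correlated equilibrium (Aumann, 1974) if all recommendations are obeyed under $\rho$. It is a CPE if it is the limit of completely mixed distributions $\rho^k$ such that each $s_i$ with $\rho_i(s_i)>0$ is obeyed under every $\rho^k$. Every CPE is a correlated equilibrium.

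### Channels and Plans

A *channel* $K$ specifies the probability $K(t\mid s)$ that profile $t$ is received when profile $s$ is intended. It is:

- *accurate* if $K(s\mid s)\ge3/4$ for all $s$;
- *completely mixed* if all its entries are positive;
- *independent* if $K(t\mid s)=\prod_iK_i(t_i\mid s_i)$ for some channels $K_i$ on $S_i$.

The error-free channel is denoted by $I$. The leading example of a channel with a common source of errors is the *common shock*

$$K_{\varepsilon,\nu}(t\mid s)=(1-\varepsilon)\mathbf 1\{t=s\}+\varepsilon\,\nu(t),\qquad \nu\in\Delta S .$$

A *plan* is a distribution $\pi\in\Delta S$ over intended profiles. It induces the distribution $\pi K=\sum_s\pi(s)K(\cdot\mid s)$ over received profiles. We call $s_i$ *intended* if $\pi_i(s_i)>0$.

**Definition 1.** A plan $\pi$ is *obedient under $K$* if every intended recommendation is obeyed under $\pi K$.

A recommendation that arrives only by mistake is carried out but need not be optimal. This parallels Selten's perturbed games, in which inferior strategies are played only by mistake. The next lemma shows that Definition 1 is the corresponding foundation for CPE.

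**Lemma 1.** *A distribution $\rho$ is a CPE if and only if there are completely mixed channels $K^k\to I$ and plans $\pi^k\to\rho$ such that $\pi^k$ is obedient under $K^k$ for every $k$. The channels can be taken to be common shocks with a fixed $\nu$.*

For independent channels, Selten's argument gives existence.

**Lemma 2.** *Under an independent channel, every game has an obedient plan.*

## 3. A Characterization of Independent Errors

Our main result is the converse of Lemma 2.

**Theorem 1.** *Suppose that $S$ is not a $2\times2$ space, and let $K$ be an accurate channel on $S$. Every game on $S$ has an obedient plan under $K$ if and only if $K$ is independent.*

The failure does not depend on ties in payoffs. For a fixed channel, the set of games with an obedient plan is closed, because a recommendation intended by a limit of plans is eventually intended along the sequence. A failure in one game therefore extends to an open set of games.

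Since CPE is a limiting notion, it also matters whether a single game can fail while the errors vanish. It can.

**Corollary 1.**

*(i) Suppose that $n\ge3$, or that $n=2$ and both players have at least three strategies. There is a finite set of games on $S$, each with a unique correlated equilibrium, such that under every accurate channel that is not independent, one of these games has no obedient plan. Consequently, if $K^k\to I$ and no $K^k$ is independent, one fixed game has no obedient plan under $K^k$ for infinitely many $k$.*

*(ii) Suppose that $S$ is not $2\times2$. For every completely mixed $\nu$, there is a game on $S$ that has no obedient plan under $K_{\varepsilon,\nu}$ for any $\varepsilon\in(0,1/4]$.*

We next ask how close to obedience the mediator can come. Under an accurate channel, every intended recommendation is received with positive probability. Define the *regret* of a plan $\pi$, with $\mu=\pi K$, as the largest conditional gain from disobeying an intended recommendation:

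$$\max_{i}\ \max_{s_i:\,\pi_i(s_i)>0}\ \max_{t_i}\ \sum_{s_{-i}}\frac{\mu(s_i,s_{-i})}{\mu_i(s_i)}\,[u_i(t_i,s_{-i})-u_i(s_i,s_{-i})].$$

Let $r(K)$ be the supremum, over games on $S$ with payoffs in $[0,1]$, of the infimum of the regret over plans. The distance of $K$ from independence is

$$\delta(K)=\min_{K'\text{ independent}}\ \max_{s}\ \|K(\cdot\mid s)-K'(\cdot\mid s)\|.$$

**Theorem 2.** *Suppose that $S$ is not $2\times2$.*

*(i) There are constants $c,C>0$, depending only on $S$, such that every accurate channel satisfies*
$$c\,\delta(K)\le r(K)\le C\sqrt{\delta(K)}.$$

*(ii) If $K$ is accurate and all its entries are at least $\kappa>0$, then $r(K)\le\delta(K)/\kappa$.*

*(iii) For every completely mixed $\nu$, there is $c_\nu>0$ such that $r(K_{\varepsilon,\nu})\ge c_\nu\sqrt\varepsilon$ for all sufficiently small $\varepsilon>0$.*

Part (ii), applied to small perturbations of a completely mixed independent channel, shows that the exponent in the lower bound is sharp. Since $\delta(K_{\varepsilon,\nu})\le2\varepsilon$, part (iii) does the same for the upper bound.

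The proof uses games in which two players play a version of matching pennies and all other strategies are strictly dominated. The incentive constraints of such a game have no slack. Player 1's payoff is then raised or lowered at one profile $z$ of her opponents that occurs only by error. If obedience is possible in both cases, her recommendation must be uninformative about $z$ at some plan. Varying the equilibrium probabilities turns this observation into linear identities for $K$, and comparing overlapping $2\times2$ blocks forces independence.

### An Illustrative Example

Consider the following game.

| | $b$ | $b'$ | $z$ |
|---|---|---|---|
| $a$ | $1,0$ | $0,2$ | $0,-1$ |
| $a'$ | $0,1$ | $1,0$ | $1,-1$ |

Its unique correlated equilibrium is the product of $(\frac13,\frac23)$ and $(\frac12,\frac12,0)$. Suppose that with probability $\varepsilon\in(0,2/3)$ the intended profile is replaced by a uniformly random one. We show that no plan is obedient.

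The strictly dominated strategy $z$ cannot be intended. Put $m=\varepsilon/6$. Every profile is received with probability at least $m$, with equality exactly when the plan gives it no weight. Let $\alpha,\beta,\gamma,\omega$ be the probabilities of receiving $(a,b)$, $(a,b')$, $(a',b)$ and $(a',b')$. Obedience to $a$, $b$, $a'$ and $b'$ requires, respectively,

$$\alpha\ge\beta+m,\qquad \gamma\ge2\alpha,\qquad \omega+m\ge\gamma,\qquad 2\beta\ge\omega .$$

The last two inequalities hold automatically when $a'$, respectively $b'$, is not intended. So they hold for every obedient plan.

If $a$ is intended, then $\alpha>m$, so $b$ is intended as well. Hence $\omega+m\ge\gamma\ge2\alpha\ge2\beta+2m\ge\omega+2m$, which is impossible. If $a$ is not intended, then $\alpha=\beta=m$, $\omega\le2m$ and $\gamma\le3m$. The six probabilities then sum to at most $9m<1$, which is also impossible.

Intuitively, the noise makes $z$ more likely after the rarer recommendation $a$, and $z$ is a reason not to play $a$. The mediator can compensate only by pairing $a$ more often with $b$, which player 2 would exploit. The equilibrium is nevertheless a CPE. It is supported by the shock whose rows are proportional to $(2,1,1)$ and $(4,2,2)$, a shock that reproduces player 1's equilibrium odds.

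## 4. Examples

We first show that Theorem 1 cannot be extended to $2\times2$ spaces.

**Example 1.** Let $S_1=S_2=\{0,1\}$ and $0<e\le1/7$. Let $K'$ be the independent channel that changes each recommendation $0$ to $1$ with probability $e$ and never changes a $1$. Let $K$ agree with $K'$, except that $K(\cdot\mid00)$ is $K'(\cdot\mid00)$ conditioned on not receiving $11$. Then $K$ is accurate. It is not independent, since at $00$ either recommendation can be changed but never both.

Fix any game, and form the auxiliary game for $K'$ used in the proof of Lemma 2. Like every $2\times2$ game, it has a Nash equilibrium $\pi'$ that is either pure or completely mixed. The plan $\pi'$ is obedient under $K'$.

If $\pi'$ is pure, it is also obedient under $K$. The only case to check is $00$. There the constraints involve only the received profiles $00$, $01$ and $10$, whose probabilities are all scaled by the same factor.

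If $\pi'$ is completely mixed, we use the identity

$$K'(\cdot\mid00)=(1-e^2)K(\cdot\mid00)+e^2K(\cdot\mid11).$$

Moving a fraction $e^2$ of the weight on $00$ to $11$ gives a plan $\pi$ with $\pi K=\pi'K'$. All recommendations are obeyed under this distribution. Thus every game has an obedient plan under $K$.

### Duplicated Strategies

So far the difficulty has been that the mediator cannot choose the errors. When the errors can be chosen, recommendations that are never intended become useful, because they face no incentive constraint.

**Proposition 1.** *Let $\rho$ be a correlated equilibrium of a finite game $G$ that gives probability zero to every weakly dominated strategy. Let $G'$ be obtained by adding one payoff-identical copy of every pure strategy. Then $\rho$, with probability zero on the copies, is a CPE of $G'$.*

A CPE never uses a weakly dominated strategy (KHM, Lemma 2). In $G'$, therefore, the requirement of a common perturbation adds nothing to admissibility for equilibria that leave the copies unused.

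KHM (Section 4) state that adding or removing duplicates does not affect correlated perfection. This is correct when all copies of each used strategy receive positive probability, since perturbations can then be summed over copies or split evenly among them. It fails in general, and one duplicate is enough.

**Example 2.** Consider the game of Dhillon and Mertens (1996) in KHM's Figure 1. Each player has strategies $x_i,y_i,z_i$, and payoffs are zero if either player chooses $x_i$. They are $(1,-2)$ at $(y_1,y_2)$ and $(z_1,z_2)$, and $(-2,1)$ at $(y_1,z_2)$ and $(z_1,y_2)$. KHM (Section 3) show that the correlated equilibrium $\rho$ that is uniform on $(x_1,y_2)$, $(x_1,z_2)$, $(y_1,x_2)$ and $(z_1,x_2)$ is not a CPE.

Add a copy $y_2'$ of $y_2$, and let $\nu$ be proportional to the following weights.

| | $x_2$ | $y_2$ | $y_2'$ | $z_2$ |
|---|---|---|---|---|
| $x_1$ | 1 | 1 | 1 | 1 |
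| $y_1$ | 1 | 1 | 23 | 12 |
| $z_1$ | 1 | 2 | 1 | 6 |

Under $\nu$, each of the six original recommendations yields zero when followed and at most zero after any deviation. Hence $(1-\varepsilon)\rho+\varepsilon\nu$ supports $\rho$ as a CPE of the enlarged game.

## 5. Conclusion

Correlated perfection permits errors with a common source, but its existence depends on the freedom to choose those errors after the payoffs. Outside $2\times2$ spaces, the only accurate channels that can be fixed in advance are the independent ones. For accurate channels on those spaces, the loss from any departure from independence is at least linear in its size.

Two features of the model matter for this conclusion. The mediator uses direct recommendations, and it never deliberately sends one that a player would wish to disobey. We have not studied exogenous noise on richer message spaces. We also leave open the classification of the exceptional $2\times2$ channels, and the question of which CPEs are limits of obedient plans under independent channels.

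## References

Aumann, R. J. (1974): "Subjectivity and Correlation in Randomized Strategies," *Journal of Mathematical Economics*, 1, 67–96.

Blume, A., O. J. Board, and K. Kawamura (2007): "Noisy Talk," *Theoretical Economics*, 2, 395–440.

Chatterji, S., and S. Govindan (2006): "Message Spaces for Perfect Correlated Equilibria," *International Journal of Game Theory*, 34, 475–479.

Dhillon, A., and J.-F. Mertens (1996): "Perfect Correlated Equilibria," *Journal of Economic Theory*, 68, 279–302.

Fudenberg, D., D. M. Kreps, and D. K. Levine (1988): "On the Robustness of Equilibrium Refinements," *Journal of Economic Theory*, 44, 354–380.

Kline, J. J., W. Huang, and P. Man (2025): "Correlated Perfect Equilibrium," arXiv:2510.07906, version of August 31, 2026.

Kohlberg, E., and J.-F. Mertens (1986): "On the Strategic Stability of Equilibria," *Econometrica*, 54, 1003–1037.

Luo, X., Y. Qiao, and Y. Sun (2022): "A Revelation Principle for Correlated Equilibrium under Trembling-Hand Perfection," *Journal of Economic Theory*, 200, 105396.

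Marchesi, A., and N. Gatti (2021): "Trembling-Hand Perfection and Correlation in Sequential Games," *Proceedings of AAAI*; arXiv:2012.06528.

Marcus, M., and B. N. Moyls (1959): "Transformations on Tensor Product Spaces," *Pacific Journal of Mathematics*, 9, 1215–1221.

Myerson, R. B. (1986): "Acceptable and Predominant Correlated Equilibria," *International Journal of Game Theory*, 15, 133–154.

Myerson, R. B. (1991): *Game Theory: Analysis of Conflict*, Harvard University Press.

Myerson, R. B. (1997): "Dual Reduction and Elementary Games," *Games and Economic Behavior*, 21, 183–202.

Nau, R. F., and K. F. McCardle (1990): "Coherent Behavior in Noncooperative Games," *Journal of Economic Theory*, 50, 424–444.

Selten, R. (1975): "Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games," *International Journal of Game Theory*, 4, 25–55.

## Appendix A. Omitted Proofs

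**Proof of Lemma 1.** Given such channels and plans, the distributions $\pi^kK^k$ are completely mixed and converge to $\rho$. For large $k$, every $s_i$ with $\rho_i(s_i)>0$ is intended by $\pi^k$ and hence obeyed under $\pi^kK^k$. So $\rho$ is a CPE.

Conversely, let $\rho$ be a CPE and let $\nu$ be any term of its supporting sequence. Each $s_i$ with $\rho_i(s_i)>0$ is obeyed under both $\rho$ and $\nu$. Since (1) is linear in $\mu$, the plan $\rho$ is obedient under $K_{1/k,\nu}$ for every $k$. ∎

**Proof of Lemma 2.** Define an auxiliary game by

$$\tilde u_i(s)=\sum_{t_{-i}}u_i(s_i,t_{-i})\prod_{j\ne i}K_j(t_j\mid s_j).$$

Let $(x_i)$ be a Nash equilibrium of this game, and put $\pi=\bigotimes_ix_i$. Then $\pi K=\bigotimes_i x_iK_i$. After any recommendation, player $i$ holds the belief $\bigotimes_{j\ne i}x_jK_j$, and every strategy in the support of $x_i$ is a best response to this belief. ∎

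### Test Games

A *frame* consists of the following data:

- an ordered pair of distinct players, whom we relabel 1 and 2;
- distinct strategies $a,a'\in S_1$ and distinct strategies $b,b'\in S_2$;
- a profile $c$ of the remaining players, omitted if $n=2$;
- a profile $z\in S_{-1}\setminus\{(b,c),(b',c)\}$.

A frame exists whenever $S$ is not $2\times2$. Write $T=\{a,a'\}\times\{b,b'\}\times\{c\}$, and call its four elements *cells*.

For $p,q\in(0,1)$ and $\theta\in[-1,1]$, define $d_1:S_{-1}\to[-1,1]$ and $d_2:S_{-2}\to[-1,1]$ by

$$d_1(b,c)=1-q,\quad d_1(b',c)=-q,\quad d_1(z)=\theta,\qquad d_2(a,c)=-(1-p),\quad d_2(a',c)=p,$$

with all other values zero. The game $\Gamma(p,q,\theta)$ has the following payoffs. Player 1 gets $(2+d_1)/3$ from $a$, gets $2/3$ from $a'$, and gets $0$ from any other strategy. Player 2 gets $(2+d_2)/3$ from $b$, gets $2/3$ from $b'$, and gets $0$ from any other strategy. Each remaining player $k$ gets $1$ from $c_k$ and $0$ otherwise.

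Let $K$ be accurate, and let $\pi$ be a plan with regret at most $R/3$, where $0\le R\le1$. Then $\pi$ is supported on $T$, since any other recommendation has regret at least $2/3$. With $\mu=\pi K$, write

$$\begin{pmatrix}\alpha&\beta\\ \gamma&\omega\end{pmatrix}=\begin{pmatrix}\mu(a,b,c)&\mu(a,b',c)\\ \mu(a',b,c)&\mu(a',b',c)\end{pmatrix},\qquad m=\mu(a,z),\qquad m'=\mu(a',z),$$

$$U=p\gamma-(1-p)\alpha,\qquad V=(1-p)\beta-p\omega,\qquad W=(1-p)m-pm'.$$

The regret bound gives

$$\begin{aligned}
(1-q)\alpha-q\beta+\theta m&\ge-R\mu_1(a)&&\text{if $a$ is intended,}&&\text{(2a)}\\
(1-q)\gamma-q\omega+\theta m'&\le R\mu_1(a')&&\text{if $a'$ is intended,}&&\text{(2b)}\\
U&\ge-R\mu_2(b)&&\text{if $b$ is intended,}&&\text{(2c)}\\
V&\ge-R\mu_2(b')&&\text{if $b'$ is intended.}&&\text{(2d)}
\end{aligned}$$

If $a$ and $a'$ are both intended, subtracting $p$ times (2b) from $1-p$ times (2a) yields

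$$\theta W\ge(1-q)U+qV-R\,[(1-p)\mu_1(a)+p\mu_1(a')]. \tag{3}$$

The *test games* are the finitely many games $\Gamma(p,q,\theta)$, over all frames, with

$$p\in\{0.49,\,0.5,\,0.51\},\qquad q\in\{0.49,\,0.51\},\qquad \theta=\pm0.001.$$

**Claim 1.** *In a test game with an accurate channel, a plan with regret at most $R/3$, where $R\le0.001$, intends all of $a,a',b,b'$.*

*Proof.* Suppose not. Then the plan is supported on at most two cells, so some cell is received with probability at least $3/8$.

A cell received with probability above $1/4$ has positive weight in the plan, by accuracy. Its row and column are then both intended. Order the cells cyclically as $\beta,\alpha,\gamma,\omega$. Inequalities (2a), (2c), (2b) and (2d), in that order, show that if one cell has probability $x>1/4$, the next has probability at least $0.96x-0.005$. Three steps from $3/8$ stay above $0.31$. So all four cells have positive weight in the plan, a contradiction. ∎

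In Claims 2 and 3, we assume that $K$ is accurate, that $0\le R\le0.001$, and that every test game has a plan with regret at most $R/3$. The symbol $O(R)$ denotes a number or vector of norm at most $R$ times a constant depending only on $S$.

**Claim 2.** *For every frame, there are numbers $\ell(z)$ and $\ell'(z)$ such that, for all $s\in T$ and $t_1\in\{a,a'\}$,*

$$K(t_1,z\mid s)=\ell(z)\,K(t_1,b,c\mid s)+\ell'(z)\,K(t_1,b',c\mid s)+O(R). \tag{4}$$

*Proof.* For a signed vector $\pi\in\mathbb R^T$, let $Z(\pi)$ be the $2\times2$ matrix of the values of $\pi K$ on $T$. Accuracy gives

$$\|Z(\pi)\|\ge(\tfrac34-\tfrac14)\|\pi\|,\qquad |\pi K(a,z)|+|\pi K(a',z)|\le\tfrac14\|\pi\|.$$

Thus $\pi\mapsto Z(\pi)$ is invertible, and there is a linear map $\Lambda=(\Lambda_1,\Lambda_2)$ with

$$\bigl(\pi K(a,z),\,\pi K(a',z)\bigr)=\Lambda(Z(\pi)),\qquad \|\Lambda(Z)\|\le\tfrac12\|Z\|.$$

For $x=(p,1-p)$ and $y\in\mathbb R^2$, define

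$$\varphi_p(y)=(1-p)\Lambda_1(x\otimes y)-p\Lambda_2(x\otimes y),\qquad \psi_p(t)=\varphi_p(t,1-t).$$

We show that the affine function $\psi_p$ is nearly zero.

Fix a test game on this frame and a plan with regret at most $R/3$. By Claim 1, all of (2a)–(2d) hold. Put $y=(\alpha+\gamma,\beta+\omega)$. Then

$$Z=x\otimes y+\begin{pmatrix}-U&V\\U&-V\end{pmatrix},\qquad\text{so}\qquad |W-\varphi_p(y)|\le|U|+|V|. \tag{5}$$

Since $U,V\ge-R$, inequality (3) gives

$$\theta W+2R\ge(1-q)(U+R)+q(V+R)\ge0.49\,(U+V+2R)\ge0. \tag{6}$$

It follows that $|U|+|V|\le U+V+4R\le3\theta W+8R$. Let $\sigma$ be the sign of $\theta$. By (6), $\sigma W\ge-2000R$. Together with (5), this gives

$$\sigma\varphi_p(y)\ge0.997\,\sigma W-8R\ge-2008R.$$

Next we locate $y$. Put $Y=(1-q)y_1-qy_2$. Substituting the expression for $Z$ in (5) into (2a) and (2b) gives

$$pY\ge(1-q)U+qV-\theta m-R,\qquad (1-p)Y\le R-(1-q)U-qV-\theta m'. \tag{7}$$

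Hence $|Y|\le0.003/0.49$. Since $y_1+y_2\ge3/4$, the number $\hat q=y_1/(y_1+y_2)$ satisfies

$$|\hat q-q|\le0.009,\qquad \sigma\psi_p(\hat q)\ge-3000R.$$

Now use both signs of $\theta$. Within $0.009$ of $q$ there is a point where $\psi_p\ge-3000R$ and a point where $\psi_p\le3000R$. By continuity, there is one where $|\psi_p|\le3000R$. The choices $q=0.49$ and $q=0.51$ give two such points at distance at least $0.002$. As $\psi_p$ is affine, both $\psi_p(1)$ and $\psi_p(0)$ are $O(R)$.

Let $(\lambda_{jk})$ be the matrix of the linear map $x\mapsto\Lambda(x\otimes(1,0))$. Then

$$\psi_p(1)=p(1-p)(\lambda_{11}-\lambda_{22})+(1-p)^2\lambda_{12}-p^2\lambda_{21}.$$

This quadratic in $p$ is $O(R)$ at three fixed points, and $p(1-p)$, $(1-p)^2$, $p^2$ form a basis of the quadratics. So $\lambda_{12}$, $\lambda_{21}$ and $\lambda_{11}-\lambda_{22}$ are all $O(R)$. The matrix is therefore within $O(R)$ of $\ell(z)$ times the identity, where $\ell(z)=\lambda_{11}$.

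The same argument for $\psi_p(0)$ gives a scalar $\ell'(z)$ for the map $x\mapsto\Lambda(x\otimes(0,1))$. Applying $\Lambda$ to $Z(\pi)$, with $\pi$ the point mass at $s$, yields (4). ∎

Let $M_i(\cdot\mid s)$ and $M_{-i}(\cdot\mid s)$ be the marginals of $K(\cdot\mid s)$ on $S_i$ and $S_{-i}$.

**Claim 3.** *If $|S_{-i}|\ge3$, then for all $s,t\in S$ and $s_i'\in S_i$,*

$$K(t\mid s)=M_i(t_i\mid s)\,M_{-i}(t_{-i}\mid s)+O(R),\qquad M_{-i}(\cdot\mid s_i',s_{-i})=M_{-i}(\cdot\mid s)+O(R). \tag{8}$$

*Proof.* Take $i=1$. Define $v(s)=K(s_1,\cdot\mid s)\in\mathbb R^{S_{-1}}$ and $P(s)=v(s)/\|v(s)\|$. By accuracy, for each $a\in S_1$ and all real coefficients $\xi_h$,

$$\Bigl\|\sum_{h\in S_{-1}}\xi_h\,v(a,h)\Bigr\|\ge\tfrac12\sum_h|\xi_h|. \tag{9}$$

Fix $s$, put $a=s_1$, and let $a'\ne a$. Let $w$ be either of the two vectors $K(a',\cdot\mid s)$ and $v(a',s_{-1})$.

Suppose that $h\in S_{-1}$ differs from $s_{-1}$ in exactly one coordinate. Write $s_{-1}=(b,c)$ and $h=(b',c)$. Claim 2, applied to every $z$, defines vectors $\ell,\ell'\in\mathbb R^{S_{-1}}$ once we set $\ell(b,c)=\ell'(b',c)=1$ and $\ell(b',c)=\ell'(b,c)=0$. By (4), each of $w$, $v(s)$ and $v(a,h)$ is within $O(R)$ of a combination of $\ell$ and $\ell'$ with coefficients in $[0,1]$.

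For $v(s)$ and $v(a,h)$, the coefficient matrix has diagonal entries at least $3/4$ and off-diagonal entries at most $1/4$, so its inverse is bounded. Hence $\ell$ and $\ell'$, and therefore $w$, lie within $O(R)$ of the span of $v(s)$ and $v(a,h)$.

Since $|S_{-1}|\ge3$, there are two different choices of $h$. Subtract the two resulting representations of $w$ and apply (9). The coefficients of the vectors $v(a,h)$ must be $O(R)$, so $w$ is within $O(R)$ of a multiple of $v(s)$. Summing coordinates identifies the multiple:

$$w=\|w\|\,P(s)+O(R).$$

The first choice of $w$ gives $K(t_1,\cdot\mid s)=M_1(t_1\mid s)P(s)+O(R)$ for $t_1\ne s_1$, and this also holds for $t_1=s_1$ by definition. Summing over $t_1$ gives $M_{-1}(\cdot\mid s)=P(s)+O(R)$. The second choice of $w$ has norm at least $3/4$, and gives $P(a',s_{-1})=P(s)+O(R)$. These three statements imply (8). ∎

### Proofs of the Main Results

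**Proof of Theorem 2.**

*The lower bound in (i).* Suppose that $R\le0.001$ and that every game with payoffs in $[0,1]$ has a plan with regret at most $R/3$. We show that $\delta(K)=O(R)$.

Assume first that $|S_{-i}|\ge3$ for every $i$. Sum the first identity in (8) over $t_1,\dots,t_{i-1}$, and use the results successively for $i=1,\dots,n-1$. This gives

$$K(t\mid s)=\prod_jM_j(t_j\mid s)+O(R). \tag{10}$$

By the second identity in (8), changing $s_i$ changes $M_j(\cdot\mid s)$ by $O(R)$ whenever $j\ne i$. Fix a profile $s^0$. Then $K$ is within $O(R)$ of the independent channel $\prod_jM_j(t_j\mid s_j,s^0_{-j})$. This case has used only the test games.

In the remaining case, after relabeling, $n=2$, $|S_1|=2$ and $|S_2|\ge3$. Claim 3 for $i=1$ gives (10), and shows that changing $s_1$ changes $M_2$ by $O(R)$. It remains to show that changing $s_2$ changes $M_1$ by $O(R)$.

Write $S_1=\{a,a'\}$ in either order. Take distinct $b,b'\in S_2$, ordered so that

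$$M_1(a'\mid a,b)=\tau-g,\qquad M_1(a'\mid a,b')=\tau+g,\qquad g\ge0.$$

Put $d(t_1)=\mathbf 1\{t_1=a'\}-\tau$, and consider the following game. Player 1 gets $1$ from $a$ and $0$ from $a'$. Player 2 gets $(2+d)/3$ from $b$, gets $2/3$ from $b'$, and gets $0$ otherwise. A plan with regret at most $R/3$ is supported on $\{a\}\times\{b,b'\}$. By (10),

$$\sum_{t_1}\mu(t_1,t_2)d(t_1)=g\,[\pi(a,b')M_2(t_2\mid a,b')-\pi(a,b)M_2(t_2\mid a,b)]+O(R).$$

If $\pi(a,b)\ge1/2$, take $t_2=b$. The bracket is at most $-1/4$ by accuracy, while the regret bound makes the left side at least $-R$. If $\pi(a,b')\ge1/2$, take $t_2=b'$. The bracket is at least $1/4$, while the left side is at most $R$. In both cases $g=O(R)$, as required.

If $3r(K)<0.001$, letting $R$ decrease to $3r(K)$ proves the lower bound. Otherwise the bound follows from $\delta(K)\le1/2$, which holds because $I$ is independent.

*The upper bound in (i), and part (ii).* Let $K'$ attain $\delta=\delta(K)$. Fix a game with payoffs in $[0,1]$, and let $(x_i)$ be the equilibrium used in Lemma 2 for $K'$. For $\eta\in[0,1]$, let $\tilde x_i$ put weight $1-\eta$ on $x_i$ and weight $\eta$ on the uniform distribution over the support of $x_i$. Put $\pi=\bigotimes_i\tilde x_i$, $\mu=\pi K$ and $\mu'=\pi K'$, so that $\|\mu-\mu'\|\le\delta$.

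Under $\mu'$, player $i$'s belief is within $2n\eta$ of one to which all her intended recommendations are best responses. So for an intended $s_i$, the left side of (1) under $\mu$ is at most

$$\delta+2n\eta\,\mu'_i(s_i)\le\delta+2n\eta\,(\mu_i(s_i)+\delta).$$

For part (ii), take $\eta=0$ and divide by $\mu_i(s_i)\ge\kappa$. For part (i), the case $\delta=0$ is Lemma 2. If $\delta>0$, take $\eta=\sqrt\delta$ and divide by $\mu_i(s_i)\ge3\eta/(4|S_i|)$. The result is at most $C\sqrt\delta$.

*Part (iii).* Fix a frame and put $\eta=2\sqrt\varepsilon$. Take $\varepsilon$ so small that $\eta\le0.01$ and $\eta\,\nu(a',z)\le\nu(a,z)/4$. Consider the game $\Gamma(\eta,\eta,-1)$ under $K_{\varepsilon,\nu}$, and a plan whose regret is $R/3$ with $R\le\eta/10$.

A cell with no weight in the plan is received with probability at most $\varepsilon=\eta^2/4$. The total probability of receiving a profile outside $T$ is also at most $\varepsilon$. We obtain three upper bounds, each of which is immediate if the recommendation in question is not intended.

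- By (2b), $(1-\eta)\gamma\le\eta+\varepsilon+R$, so $\gamma\le2\eta$.
- By (2c), $(1-\eta)\alpha\le\eta\gamma+R(\alpha+\gamma+\varepsilon)$, so $\alpha\le3\eta^2$.
- By (2a), $\eta\beta\le\alpha+R(\alpha+\beta+\varepsilon)$, so $\beta\le4\eta$.

Consequently $\mu_1(a)\le5\eta$, $\mu_2(b)\le3\eta$ and $\omega\ge0.9$. In particular, $a'$ and $b'$ are intended. Then (2d) gives $\beta\ge\eta\omega-R\ge0.8\eta>\varepsilon$, so $a$ is intended. Next, (2a) gives $\alpha\ge\eta\beta-5\eta R\ge0.3\eta^2>\varepsilon$, so $b$ is intended.

We may now combine (3), (2c) and (2d), with $\theta=-1$, to get

$$W\le R\,[\mu_2(b)+\eta+\mu_1(a)+\eta]\le10\eta R.$$

On the other hand,

$$W=\varepsilon\,[(1-\eta)\nu(a,z)-\eta\,\nu(a',z)]\ge\varepsilon\,\nu(a,z)/2.$$

Hence $R\ge\nu(a,z)\sqrt\varepsilon/40$. This inequality also holds when $R>\eta/10$. So every plan has regret at least $\nu(a,z)\sqrt\varepsilon/120$. ∎

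**Proof of Theorem 1.** Sufficiency is Lemma 2. If every game has an obedient plan, then $r(K)=0$. By Theorem 2(i), $\delta(K)=0$, so $K$ is independent. ∎

**Proof of Corollary 1.** For (i), take the test games. If all of them have obedient plans, the first case of the lower-bound proof applies with $R=0$ and shows that $K$ is independent. The statement about sequences follows because there are finitely many test games and $K^k$ is eventually accurate.

A correlated equilibrium of a test game is an obedient plan under $I$, for which $m=m'=0$. With $R=0$, Claim 1 and (6) give $U=V=0$, and (7) gives $Y=0$. By (5), the equilibrium is $(p,1-p)\otimes(q,1-q)$ on $T$, so it is unique.

For (ii), fix a frame. Since $\nu(a,z)>0$, we can choose $p\in\{0.49,0.51\}$ such that $w=(1-p)\nu(a,z)-p\,\nu(a',z)$ is nonzero. Take a test game with this $p$ and with $\theta w<0$. For $\varepsilon\in(0,1/4]$, the channel $K_{\varepsilon,\nu}$ is accurate, and an obedient plan would have $\theta W=\varepsilon\theta w<0$. This contradicts (6) with $R=0$. ∎

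**Proof of Proposition 1.** A pure strategy that is not weakly dominated is a best response to some completely mixed distribution on $S_{-i}$ (Myerson, 1991, Theorem 1.7; KHM, Claim 1). Choose such a belief $\beta_{i,s_i}$ for every $s_i$ with $\rho_i(s_i)>0$. For every other $s_i$, let $\beta_{i,s_i}$ be any completely mixed belief.

Fix a small $\eta>0$ and assign weights to the profiles of $G'$ as follows. If player $i$ uses the original $s_i$ and all other players use the copies of $s_{-i}$, the weight is

$$\beta_{i,s_i}(s_{-i})-(2^{n-1}-1)\eta.$$

Every other profile has weight $\eta$. For small $\eta$ all weights are positive. Normalize them to a distribution $\nu$.

Fix an original $s_i$ and a profile $s_{-i}$ of $G$. In $G'$ there are $2^{n-1}$ versions of $s_{-i}$, and their weights together with $s_i$ sum to $\beta_{i,s_i}(s_{-i})$. So every $s_i$ with $\rho_i(s_i)>0$ is obeyed under $\nu$. It is also obeyed under $\rho$, which remains a correlated equilibrium in $G'$. The sequence $(1-1/k)\rho+\nu/k$ therefore supports $\rho$ as a CPE of $G'$. ∎
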